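\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ebar}{\bar\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\LARGE\bf Robust Mean Estimation without Moment Certificates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we study mean estimation in Huber's model when the inliers have bounded fourth moments and unknown covariance. The optimal bias is of order $\epsilon^{3/4}$. Efficient estimators are known to attain it only when the moment bound has a sum-of-squares certificate, and certification is believed to be intractable in general. We give a quasi-polynomial time estimator that attains the optimal bias, together with a sub-Gaussian deviation term, for \emph{every} inlier distribution with bounded fourth moments. We restrict the contamination instead. Outliers are copies of an adversarially chosen part of the population, moved arbitrarily far along a fixed number of hidden directions and by a bounded distance in all others. Our main tool is a new algorithm that approximately maximizes a positive semidefinite quartic form whenever its large values are confined to an unknown low-dimensional subspace. The algorithm never certifies an upper bound on the form.
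\end{abstract}

\section{Introduction}

Large data sets are seldom clean. Some extreme observations belong to the population under study, while others come from faulty measurement or deliberate tampering. Robust statistics has a model for each possibility, and a good estimator should perform well in both. We consider the most basic task, that of estimating the mean $\mu$ of a distribution $P$ on $\R^p$ from $n$ samples.

\paragraph{Heavy-Tailed Model.} Here the samples come from $P$ itself, and only a few moments of $P$ are assumed finite. If the covariance is at most $\sigma^2I$, then error of order $\sigma\sqrt{(p+\log(1/\delta))/n}$ is achievable with probability $1-\delta$, just as for Gaussian data~\cite{LM}. This can be done in polynomial time~\cite{Hop}.

\paragraph{Huber's Model.} Here the samples come from a mixture~\cite{Huber}
\begin{equation}\label{eq:huber}
P_\epsilon=(1-\epsilon)P+\epsilon Q .
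\end{equation}
Under bounded covariance the optimal bias is of order $\sigma\sqrt\epsilon$. Following~\cite{DKK,LRV}, polynomial-time estimators now attain this bias and the heavy-tailed rate at once~\cite{DL,DKP}. Much less is understood when $P$ has bounded fourth moments, meaning that
\begin{equation}\label{eq:mom}
\E_{x\sim P}\ip{u}{x-\mu}^4\le\sigma^4\quad\text{for all unit vectors }u .
\end{equation}
Prasad, Balakrishnan and Ravikumar~\cite{PBR} combine univariate estimates along $5^p$ directions and obtain, under a fourth moment assumption,
\begin{equation}\label{eq:rate}
\|\widehat\theta-\mu\|\lesssim\sigma\epsilon^{3/4}+\sigma\sqrt{\frac{p+\log(1/\delta)}{n}} .
\end{equation}
Their efficient filtering estimator still has bias $\sigma\sqrt\epsilon$. They ask for an efficient estimator that is optimal in both models.

If the covariance is known, bias $\epsilon^{3/4}$ is attainable efficiently~\cite{DKP}. Otherwise, the available estimators~\cite{HL18,KSS} need a sum-of-squares proof of~\eqref{eq:mom}. Such proofs exist for sub-Gaussian and log-concave distributions~\cite{DHPT,Sto}. In general, however, certifying~\eqref{eq:mom} up to a constant is as hard as the Small-Set Expansion problem~\cite{BBH,HL19}. Without certificates, the best polynomial-time bias we know of in the literature is $\sigma\min\{\sqrt\epsilon,\,p^{1/8}\epsilon^{3/4}\}$, due to Hopkins and Tiegel~\cite{HT}.

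\paragraph{Contributions.} We show that the hardness of certification can be circumvented. Theorem~\ref{thm:main} gives the rate~\eqref{eq:rate} in quasi-polynomial time, from polynomially many samples, with no assumption on $P$ beyond~\eqref{eq:mom}. It covers every contamination that is indistinguishable from the inliers outside a few hidden directions, as well as point masses and bounded perturbations of inliers. To our knowledge, this is the first dimension-free improvement on $\sqrt\epsilon$ for these contaminations that works for all such $P$ in quasi-polynomial time.

The result rests on an optimization algorithm, Theorem~\ref{thm:opt}, which also applies outside statistics. For example, it approximately locates an isolated rank-one matrix in a worst-case linear subspace in time $p^{O(\log p)}$.

We do not settle the question of~\cite{PBR} in full. Completely arbitrary $Q$ remains open, as does polynomial running time. Our estimator is not meant to be practical.

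\paragraph{Related Works.} Finding a rank-one matrix in a subspace is the best separable state problem. Barak, Kothari and Steurer~\cite{BKS} solve its approximate version in time $2^{\widetilde O(\sqrt p)}$, and Johnston, Lovitz and Vijayaraghavan~\cite{JLV} treat generic subspaces in polynomial time.

Our algorithm is classical, but it borrows several ideas from quantum information. The symmetric lifting appears in~\cite{DPS,Has}, and we use the de Finetti theorem of~\cite{BCY}. That a verifier allows one to measure a single copy of a state repeatedly is due to Farhi et al.~\cite{FGH}. Our confinement argument is related to bottleneck theorems for quantum Markov chains~\cite{GKZ,RPBK}. What is new here is the use of such a bottleneck to round a relaxation that may have many spurious solutions.

\paragraph{Notation and some definitions.} We take $p\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^q}$ for moments of random variables. The orthogonal projector onto a subspace $V$ is $\Pi_V$, and $\Pi_V^\perp=I-\Pi_V$. We identify $\C^p\otimes\C^p$ with $p\times p$ matrices. The symbol $\lesssim$ hides universal constants. Running times count arithmetic operations, with eigendecompositions charged at polynomial cost.

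\section{Displacement Model}\label{sec:model}

In this section, we describe the contaminations we allow and state our main result.

\begin{definition}
In the mixture~\eqref{eq:huber}, $Q$ is an \emph{$(r,\rho)$-displacement} of $P$ if it is the law of $Y'+Z$, where:
\begin{enumerate}
\item $\epsilon\Pr(Y'\in A)\le P(A)$ for every measurable $A\subseteq\R^p\setminus\{\mu\}$;
\item $\dist(Z,U_0)\le\rho\sigma$ almost surely, for some subspace $U_0$ of dimension at most $r$.
\end{enumerate}
The joint law of $(Y',Z)$ is otherwise arbitrary.
\end{definition}

Thus the adversary may select any sub-population of mass $\epsilon$, or the point $\mu$, and add displaced copies of it. The subspace $U_0$ is unknown, and there is no bound on the displacement within it. There are three main examples.
\begin{itemize}
\item \textbf{Hidden directions.} Suppose the marginal of $Q$ on $U_0^\perp$ equals that of $P$, or is at most $1/\epsilon$ times it. Then $Q$ is an $(r,0)$-displacement, whatever it does along $U_0$. To see this, given an outlier, draw $Y'$ from $P$ conditioned on having the same projection on $U_0^\perp$. Statistical query lower bounds are built from distributions of this kind~\cite{DKS}.
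\item \textbf{Concentrated outliers.} Any $Q$ supported on an affine space of dimension $r-1$ is an $(r,0)$-displacement, with $Y'=\mu$. This includes point masses.
\item \textbf{Poisoned copies.} Inliers modified by perturbations of norm at most $\rho\sigma$ form a $(0,\rho)$-displacement. The perturbations may depend on the inlier and may point in any direction.
\end{itemize}
Taking $r=p$ recovers all of Huber's model.

\begin{theorem}\label{thm:main}
There is a universal $c>0$, and for every $r$ and $\rho$ a constant $K=K(r,\rho)$, such that the following holds. Let $P$ be any distribution satisfying~\eqref{eq:mom}, let $0\le\epsilon\le c$, and let $Q$ be an $(r,\rho)$-displacement of $P$. Given $(\sigma,\epsilon,\delta,r,\rho)$ and $n\ge Kp^{13}\log(2/\delta)$ samples from $P_\epsilon$, Algorithm~\ref{alg:mean} runs in time $(n\,p^{\log p})^K$. With probability at least $1-\delta$, its output satisfies
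\[
\|\widehat\theta-\mu\|\lesssim\sigma\epsilon^{3/4}+\sigma\sqrt{\frac{p+\log(1/\delta)}{n}} .
\]
\end{theorem}

\noindent{\bf Remark:} The constant in the error does not depend on $r$ or $\rho$. The constant $K$ is exponential in a polynomial of $r$ and $\rho$. We have not optimized the exponent $13$.

\medskip
\noindent{\bf Remark:} The rate is minimax optimal for every $r\ge1$. The second term is needed for Gaussians. For the first, put mass $1-\epsilon$ at the origin and mass $\epsilon$ at a point of norm $\sigma\epsilon^{-1/4}$. This distribution satisfies~\eqref{eq:mom}, and it is also a contaminated point mass at the origin. The two means differ by $\sigma\epsilon^{3/4}$.

Filtering on the covariance does not attain this rate even for $r=1$. If $Q$ is $P$ shifted by a vector of norm $\sigma/\sqrt\epsilon$, then $P_\epsilon$ has covariance at most $2\sigma^2I$, while its mean is off by $\sigma\sqrt\epsilon$.

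\section{Finding a Heavy Direction}\label{sec:opt}

If the contamination moves the mean by much more than $\sigma\epsilon^{3/4}$, then $P_\epsilon$ has a large fourth moment in some direction. In this section, we develop the tool that finds such a direction.

Let $M$ be a nonzero real positive semidefinite matrix on $\R^p\otimes\R^p$ whose range consists of symmetric tensors. Define
\[
\val(M)=\max\{\ip{a\otimes b}{M(a\otimes b)}:\ a,b\in\C^p,\ \|a\|=\|b\|=1\}.
\]
We call $M$ \emph{$(\Lambda,s)$-localized} if $\|M\|\le\Lambda\val(M)$ and there is a subspace $U\subseteq\C^p$ of dimension at most $s$ such that
\begin{equation}\label{eq:loc}
\ip{a\otimes u}{M(a\otimes u)}\le\val(M)/900\quad\text{for all unit }a\text{ and all unit }u\perp U .
\end{equation}
Condition~\eqref{eq:loc} concerns product vectors only. We do not assume that it has a short proof, so a convex relaxation may have near-optimal solutions that are unrelated to $U$.

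A \emph{state} is a positive semidefinite matrix of trace one. Let $\mathcal H$ be the space of symmetric tensors in $(\C^p)^{\otimes T}$, and let $D\le p^T$ be its dimension. For an operator $\tau$ on $\mathcal H$, let $\tau_1$ and $\tau_2$ be its partial traces down to one and two tensor factors. For a Hermitian $p\times p$ matrix $O$, define operators on $\mathcal H$ by
\[
H=\binom T2^{-1}\sum_{i<i'}M^{(i,i')},\qquad \overline O=\frac1T\sum_iO^{(i)},
\]
where the superscripts indicate the factors acted on. Then $\tr(H\tau)=\tr(M\tau_2)$ and $\tr(\overline O\tau)=\tr(O\tau_1)$. Fix a Frobenius-orthonormal basis $O_1,\dots,O_{p^2}$ of the Hermitian matrices.

We will show that the top part of the spectrum of $H$ splits into two nearly decoupled pieces. In the first, almost all tensor factors lie in a fixed subspace of bounded dimension. The second may be far larger, and we know nothing about it. Algorithm~\ref{alg:dir} runs a random process that almost never crosses between the pieces and reveals a little about its current state at each step. With probability about $1/D$ it behaves as if started in the first piece, and its record then reveals a good subspace.

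The parameters $T,m=O(\log p)$, $J=O(\log^2p)$, $\ell=O(p^4)$ and the constants $\beta,\gamma$ are fixed in Appendix~\ref{app:opt}. Given an interval $[t_0,t_1]$ of length $1/J$, let $\psi$ be the function that rises from $0$ at $t_0$ to $1$ at $t_1$, is constant elsewhere, and has as its derivative a symmetric tent of height $2J$.

\begin{algorithm}[ht]
\caption{Finding a heavy direction}\label{alg:dir}
\begin{algorithmic}
\Function{Direction}{$M,\Lambda,s$}
\For{each multiple $E\in(0,\|M\|]$ of $\gamma\|M\|/(4\Lambda)$, and each of the $J$ equal parts $[t_0,t_1]$ of $[1,2]$}
\State Let $\Phi=\psi((H/E)^m)$ and $B_j=\Phi\overline{O_j}\Phi$.
\State Let $K_{j,e}=\big((I+eB_j/2)/(2p^2)\big)^{1/2}$ for $j\le p^2$ and $e=\pm1$.
\For{$4D$ independent trials}
\State Set $\tau=I/D$.
\For{$t=1,\dots,\ell$}
\State Draw $(j_t,e_t)=(j,e)$ with probability $\tr(K_{j,e}\tau K_{j,e})$.
\State Replace $\tau$ by $K_{j,e}\tau K_{j,e}$, normalized to trace one.
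\EndFor
\State Let $\widehat R=(2p^2/\ell)\sum_te_tO_{j_t}$.
\State Let $V$ be the span of the eigenvectors of $\widehat R$ with eigenvalue at least $2\beta$.
\If{$1\le\dim V\le1/\beta$}
\State Maximize $\ip{a\otimes b}{M(a\otimes b)}$ over $a,b$ in a $\frac1{20}$-net of the unit sphere of $V$.
\State List unit eigenvectors of the real and imaginary parts of the matrix $M(a\otimes b)$.
\EndIf
\EndFor
\EndFor
\State \Return the listed $v$ with the largest $\ip{v\otimes v}{M(v\otimes v)}$ (any unit vector if none is listed).
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:opt}
Algorithm~\ref{alg:dir} runs in time $p^{C(\Lambda,s)\log p}$. If $M$ is $(\Lambda,s)$-localized, then with probability at least $1/2$ it returns a unit vector $v\in\R^p$ with
\[
\ip{v\otimes v}{M(v\otimes v)}\ge\val(M)/9 .
\]
\end{theorem}

\begin{corollary}\label{cor:rank}
Let $\mathcal W$ be a linear space of real symmetric $p\times p$ matrices containing $v_*v_*^T$, where $\|v_*\|=1$. Suppose that $\|A\|\le\|A\|_F/50$ for every $A\in\mathcal W$ orthogonal to $v_*v_*^T$. Given a basis of $\mathcal W$, one can find a unit vector $v$ with $|\ip{v}{v_*}|\ge1/2$ in time $p^{O(\log p)}$, with probability at least $1/2$.
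\end{corollary}

\noindent{\bf Remark:} No randomness or genericity of $\mathcal W$ is assumed. We know of no quasi-polynomial time method for checking the hypothesis of the corollary.

\section{Optimal Bias and Deviation}\label{sec:mean}

In this section, we use Theorem~\ref{thm:opt} to construct the estimator. We first compute a rough center $z$ with the estimator of~\cite{DKP}. For $\epsilon\le c$, it runs in polynomial time and has error $O(\sigma\sqrt\epsilon+\sigma\sqrt{(p+\log(1/\delta))/n})$ with probability $1-\delta/4$. Under the hypotheses of Theorem~\ref{thm:main} this error is at most $\sigma$.

From now on we condition on this event and change coordinates so that $z=0$ and $\sigma=1$. We also replace $r$ by $\max(r,1)$ and $\rho$ by $\rho+1$. A sample from $P_\epsilon$ can then be written as $X=Y+Z$, where
\begin{equation}\label{eq:rep}
\dist(Z,U_0)\le\rho,\qquad \mathrm{law}(Y)\le2P\le4P_\epsilon\ \text{ on }\R^p\setminus\{0\}.
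\end{equation}
Indeed, for an inlier we take $Z=0$. For an outlier we take $Y=Y'$, except that when $Y'=\mu$ we take $Y=0$ and absorb $\mu$ into $Z$. Since $\|\mu\|\le1$, we have $\E_P\ip{u}{x}^4\le16$ and $\E\ip uY^4\le32$ for unit $u$. Let
\[
t=p+\log(1/\delta),\qquad \ebar=\max\{\epsilon,(t/n)^{2/3}\},\qquad \kappa=2r^2+2\rho^4,
\]
and let $L_i=2^i\cdot20\rho p\,\ebar^{-1/4}$ for $0\le i<r^2$. For a radius $L$, put
\[
X^\circ=X\,\ind{\|X\|\le L},\qquad Z^\circ=Z\,\ind{\|X\|\le L,\ \|Y\|\le L}.
\]
Our first lemma says that, at one of these radii, only $Z^\circ$ can cause large fourth moments.

\begin{lemma}\label{lem:radius}
There is a universal $c_0\ge3$ and an index $i<r^2$ such that, for $L=L_i$, we have $\|\ip{u}{X^\circ-Z^\circ}\|_{L^4}\le c_0$ for all unit $u$.
\end{lemma}

Let $M=\E[(X^\circ\otimes X^\circ)(X^\circ\otimes X^\circ)^T]$ and let $\widehat M$ be its empirical version. We will check that with high probability
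\begin{equation}\label{eq:sand}
\widehat M\preceq2M+I,\qquad M\preceq2\widehat M+I .
\end{equation}
For a subspace $V\subseteq\R^p$, let $M_V$ and $\widehat M_V$ be the same matrices with $X^\circ$ replaced by $\Pi_V^\perp X^\circ$. Let
\[
F_V=\max_{\|v\|=1}\E\ip{v}{\Pi_V^\perp Z^\circ}^4 .
\]
Theorem~\ref{thm:opt} does not apply directly to $\widehat M_V$, because even the inliers can give it eigenvalues of order $p$. Let $\widehat M_V\wedge\lambda$ denote the matrix obtained by lowering all eigenvalues above $\lambda$ to $\lambda$. The next lemma shows that this capping preserves the signal. The reason is that the second moments of the outliers and of the inliers they were copied from differ by a matrix of small Frobenius norm.

\begin{lemma}\label{lem:cap}
There is a universal $F_0$ such that the following holds. Let $L$ be as in Lemma~\ref{lem:radius} and assume~\eqref{eq:sand}. If $F_V\ge F_0$ and $\kappa F_V\le\lambda\le2\kappa F_V$, then $\widehat M_V\wedge\lambda$ is $(800\kappa,10^{16}\kappa)$-localized and $\val(\widehat M_V\wedge\lambda)\ge F_V/400$.
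\end{lemma}

We can therefore find a heavy direction, project it out, and repeat. After $O(\log n)$ rounds none is left, and a truncated mean is accurate on the remaining space. On the small subspace we have collected, we can afford the directional estimator of~\cite{PBR}. We use clipped means as its univariate ingredient.

\begin{algorithm}[ht]
\caption{Robust mean estimation without certificates}\label{alg:mean}
\begin{algorithmic}
\State Split the sample into three equal parts. Use the first to compute $z$, and change coordinates.
\State Set $V=\{0\}$.
\For{$L=L_0,\dots,L_{r^2-1}$}
\State Compute $\widehat M$ from the second part.
\For{$\lceil20^4\kappa\log(16L^4)\rceil$ rounds}
\State For each power of two $\lambda\in[1,32\kappa L^4]$, run \Call{Direction}{$\widehat M_V\wedge\lambda,800\kappa,10^{16}\kappa$} $n$ times.
\State Take the output $v$ maximizing $\ip{v\otimes v}{\widehat M_V(v\otimes v)}$, and replace $V$ by $V+\R v$.
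\State (Skip the round if $\widehat M_V=0$.)
\EndFor
\EndFor
\State Let $\bar x$ be the average of $x\,\ind{\|x\|\le L_0}$ over the third part.
\State Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $V$, of size $e^{O(\dim V)}$.
\State For $u\in\mathcal N$, let $\widehat\mu(u)$ be the average over the third part of $\ip ux$ clipped to $[-\ebar^{-1/4},\ebar^{-1/4}]$.
\State Let $\theta_V\in V$ minimize $\max_{u\in\mathcal N}|\ip{u}{\theta_V}-\widehat\mu(u)|$.
\State \Return $\widehat\theta=\theta_V+\Pi_V^\perp\bar x$, in the original coordinates.
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\centering
\caption{Bias under bounded fourth moments and unknown covariance ($\sigma=1$)}\label{tab}
\begin{tabular}{lllll}
\toprule
Estimator & Inliers & Contamination & Bias & Time\\
\midrule
Directional~\cite{PBR} & all & all & $\epsilon^{3/4}$ & exponential\\
Filtering~\cite{PBR,DKP} & all & all & $\epsilon^{1/2}$ & polynomial\\
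Sum-of-squares~\cite{HL18,KSS} & certifiable & all & $\epsilon^{3/4}$ & polynomial\\
Hopkins and Tiegel~\cite{HT} & all & all & $p^{1/8}\epsilon^{3/4}$ & polynomial\\
Algorithm~\ref{alg:mean} & all & displacements & $\epsilon^{3/4}$ & quasi-polynomial\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Discussion.} Table~\ref{tab} compares the guarantees. No accuracy need be lost when the displacement assumption fails. The rough center $z$ comes with a confidence ball that is valid for every $Q$. Projecting $\widehat\theta$ onto this ball preserves Theorem~\ref{thm:main}, and it gives bias $O(\sigma\sqrt\epsilon)$ under arbitrary contamination.

\section{Conclusion}

We showed that the optimal bias and a sub-Gaussian deviation term can be attained together in quasi-polynomial time, for all inliers with bounded fourth moments, under displacement contamination. The estimator relies on the truth of the moment bound, and it never needs a proof of that bound.

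Three questions remain. The first is whether arbitrary $Q$ can be handled. Our argument needs the heavy directions to be few, and it needs the outliers to be matched by inliers so that capping preserves the signal. The second is whether the running time can be made polynomial. The third is whether $2k$ bounded moments yield bias $\epsilon^{1-1/(2k)}$ in the same model.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

We use one result from quantum information. A state on $\C^p\otimes\C^p$ is \emph{separable} if it is a convex combination of projectors onto unit product vectors.

\begin{lemma}[\cite{BCY,MWW}]\label{lem:def}
There is a universal $C$ such that, with $\delta_T=C\sqrt{(\log p)/T}$, the following holds for $T\ge2$. For every state $\tau$ on $\mathcal H$ there is a separable state $\omega$ such that
\[
\|\tau_2-\omega\|_F\le\delta_T\quad\text{and}\quad|\tr((A\otimes B)(\tau_2-\omega))|\le\delta_T\|A\|\|B\|\ \text{ for all Hermitian }A,B .
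\]
\end{lemma}

Here $\tau_2$ is $(T-1)$-extendible, so~\cite{BCY} bounds its distance to the separable states in the one-way LOCC norm. That norm controls product observables by definition. It controls the Frobenius norm, up to a universal constant, by~\cite{MWW}.

The algorithm is invariant under scaling $M$, so assume $\val(M)=1$. Put $S=M^{1/2}$. Then $S(a\otimes b)=S(b\otimes a)$, and
\begin{equation}\label{eq:S}
\|S(a\otimes b)\|\le\|a\|\|b\|,\qquad\|S(a\otimes u)\|\le\tfrac1{30}\|a\|\|u\|\quad(u\perp U).
\end{equation}

\paragraph{Parameters.} The following depend only on $\Lambda\ge1$ and $s$:
\[
\theta=\frac1{\lceil2700\Lambda\rceil},\quad\gamma=\frac\theta{50},\quad\xi=\sqrt{\frac\theta{200}},\quad w=s+2(5/\xi)^{4s},\quad\beta=\frac\theta{6w}.
\]
For a constant $K_0$, let
\[
k=\lceil K_0\log p\rceil,\quad T=k/\theta,\quad m=\lfloor k/2\rfloor-1,\quad J=\lceil\log_2D\rceil,\quad\ell=\lceil100p^4/\beta^2\rceil,
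\]
and let $\zeta=4m\Lambda e^{-\gamma m/2}$. We take $K_0=K_0(\Lambda,s)$ so large that, for all $p\ge2$,
\begin{equation}\label{eq:par}
9w^2\Lambda\delta_T\le\theta/200,\qquad7\ell J\zeta\le1/50,\qquad(1-\gamma/4)^m\le1/2 .
\end{equation}
All matrices in the algorithm have size at most $p^T$, and the nets have bounded size. This gives the running time.

The rest of the proof has four steps. We locate the near-maximizers, show that $H$ is small on a shell around them, analyze the random process, and round its record.

\begin{lemma}[Quadratic growth]\label{lem:growth}
There is a subspace $W\supseteq U$ of dimension at most $w$ such that, for all unit $a,b$,
\[
\|S(a\otimes b)\|^2+\tfrac1{40}\big(\|\Pi_W^\perp a\|^2+\|\Pi_W^\perp b\|^2\big)\le1+\xi^2 .
\]
Moreover, $W$ contains a unit vector $v_*$ with $\|S(v_*\otimes v_*)\|=1$.
\end{lemma}

\begin{proof}
For a pair $x=(a,b)$ of unit vectors, let $\Delta(x)=1-\|S(a\otimes b)\|^2$. Measure distances between pairs by $d(x,x')=\max(\|a-a'\|,\|b-b'\|)$. Define $g(a,b)\in\C^p$ by
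\[
\ip{u}{g(a,b)}=\ip{S(u\otimes b)}{S(a\otimes b)} .
\]
Then $\|g(a,b)\|\le1$ and $\ip{a}{g(a,b)}=1-\Delta(x)$, so $\|a-g(a,b)\|^2\le2\Delta(x)$. By symmetry, $\|b-g(b,a)\|^2\le2\Delta(x)$. Changing the three occurrences of $a$ and $b$ one at a time and using~\eqref{eq:S}, we also get
\[
\|\Pi_U^\perp(g(a,b)-g(a',b'))\|\le\tfrac1{10}d(x,x').
\]

Cover the product of two unit balls of $U$ by at most $(5/\xi)^{4s}$ closed cells of $d$-diameter at most $\xi$. For each cell, among the unit pairs whose projection onto $U\times U$ lies in it, choose one with the smallest $\Delta$, if any exists. Let $W$ be spanned by $U$ and the vectors of the chosen pairs.

Let $x$ be any unit pair, and let $x'$ be the pair chosen for a cell containing its projection. Splitting $x-x'$ along $U$ and $U^\perp$ gives
\[
d(x,x')\le\xi+\sqrt{2\Delta(x)}+\sqrt{2\Delta(x')}+\tfrac1{10}d(x,x').
\]
Since $\Delta(x')\le\Delta(x)$, it follows that $d(x,x')^2\le3\xi^2+20\Delta(x)$. Hence $\|\Pi_W^\perp a\|^2+\|\Pi_W^\perp b\|^2\le6\xi^2+40\Delta(x)$, which implies the inequality.

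Some chosen pair $(a',b')$ has $\Delta=0$. The symmetric bilinear form $(a,b)\mapsto\ip{S(a'\otimes b')}{S(a\otimes b)}$ on $W$ then has norm one. By the Takagi factorization, it attains this norm at a pair of the form $(v_*,v_*)$.
\end{proof}

Let $N=\sum_i(\Pi_W^\perp)^{(i)}$, which counts the tensor factors outside $W$. Its spectrum lies in $\{0,\dots,T\}$. The operator $H$ changes $N$ by at most two, and each $\overline O$ changes it by at most one.

\begin{lemma}[Barrier]\label{lem:barrier}
Every state $\tau$ on $\mathcal H$ supported on $\{k\le N\le3k\}$ has $\tr(H\tau)\le1-\gamma$.
\end{lemma}

\begin{proof}
Let $\Pi_1=\Pi_W\otimes\Pi_W^\perp$, $\Pi_2=\Pi_W^\perp\otimes\Pi_W$ and $\Pi_3=\Pi_W^\perp\otimes\Pi_W^\perp$, and let $\Pi_+$ be their sum. Put $M_0=M-\Pi_+M\Pi_+$. By Cauchy--Schwarz,
\[
M\preceq M_0+3\Pi_1M\Pi_1+3\Pi_2M\Pi_2+3\Lambda\Pi_3 .
\]
Consider the operator
\[
A=M_0+3\Pi_1M\Pi_1+3\Pi_2M\Pi_2+\tfrac1{50}(\Pi_W^\perp\otimes I+I\otimes\Pi_W^\perp).
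\]
We have $M_0\preceq M$, $W\supseteq U$ and $\frac3{900}+\frac1{50}\le\frac1{40}$. So~\eqref{eq:S} and Lemma~\ref{lem:growth} give $\tr(A\omega)\le1+\xi^2$ for every separable $\omega$.

Each term of $A$ is controlled by Lemma~\ref{lem:def}.
\begin{itemize}
\item The matrix $M_0$ has rank at most $2w^2$ and norm at most $\Lambda$. Thus $\|M_0\|_F\le2w\Lambda$.
\item Expand $\Pi_1M\Pi_1=\sum_jO'_j\otimes A_j$ in the standard orthonormal basis of Hermitian matrices on $W$. Each $O_j'$ has operator norm times trace norm equal to one, so $\|O'_j\|\|A_j\|\le\Lambda$. There are at most $w^2$ terms. The same applies to $\Pi_2M\Pi_2$.
\item The last two terms are already product observables.
\end{itemize}
Therefore $\tr(A\tau_2)\le1+\xi^2+9w^2\Lambda\delta_T\le1+\theta/100$.

The support condition gives $\tr(\Pi_W^\perp\tau_1)\ge\theta$. It also gives $\tr(\Pi_3\tau_2)=\tr\big(\tfrac{N(N-1)}{T(T-1)}\tau\big)\le9\theta^2$. Hence
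\[
\tr(M\tau_2)\le1+\frac\theta{100}-\frac\theta{25}+27\Lambda\theta^2\le1-\frac\theta{50}.\qedhere
\]
\end{proof}

Call a record $(j_t,e_t)_{t\le\ell}$ \emph{good} if $\|\widehat R-q\tau_1\|_F\le\beta$ for some $q\in[1/4,1]$ and some state $\tau$ on $\mathcal H$ that is supported on $\{N\le2k\}$ and has $\tr(H\tau)\ge0.9$.

\begin{lemma}[The random process]\label{lem:walk}
For one of the choices of $E$ and $[t_0,t_1]$ in Algorithm~\ref{alg:dir}, each trial produces a good record with probability at least $1/(4D)$.
\end{lemma}

\begin{proof}
The grid for $E$ has spacing at most $\gamma/4$, so it contains some $E\in[1-\gamma/2,1-\gamma/4]$. Fix this value. Put
\[
G=(H/E)^m,\qquad\Gamma=\ind{N\le2k},\qquad\Gamma_\partial=\ind{|N-2k|\le2}.
\]

\textbf{1. Decoupling.} Starting from the range of $\Gamma_\partial$, up to $m$ applications of $H$ stay within $\{k\le N\le3k\}$. By Lemma~\ref{lem:barrier}, $\|H^i\Gamma_\partial\|\le(1-\gamma)^i$ for $i\le m$. The commutator $[H,\Gamma]$ equals $\Gamma_\partial[H,\Gamma]\Gamma_\partial$ and has norm at most $2\Lambda$. Expanding $[H^m,\Gamma]=\sum_{i<m}H^i[H,\Gamma]H^{m-1-i}$ and using $(1-\gamma)/E\le1-\gamma/2$, we obtain
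\begin{equation}\label{eq:comm}
\|[G,\Gamma]\|\le\zeta,\qquad\|G\Gamma_\partial\|\le\zeta .
\end{equation}
Thus $G'=\Gamma G\Gamma+(I-\Gamma)G(I-\Gamma)$ satisfies $\|G-G'\|\le\zeta$.

\textbf{2. Choice of the interval.} Let $\nu(x)$ be the number of eigenvalues of $\Gamma G\Gamma$ that are at least $x$. The vector $v_*^{\otimes T}$ lies in the range of $\Gamma$. By Jensen's inequality and~\eqref{eq:par}, $\ip{v_*^{\otimes T}}{Gv_*^{\otimes T}}\ge E^{-m}\ge2$. So $\nu(2)\ge1$, while $\nu(1)\le D\le2^J$. One of the $J$ intervals therefore has $\nu(t_0)\le2\nu(t_1)$, and we fix it.

\textbf{3. An idealized process.} A centered tent has a nonnegative Fourier transform. Hence $\psi'(x)=\int e^{iyx}\,d\pi(y)$ for a complex measure $\pi$ of total variation $2J$, and $\psi(x)=\int\frac{e^{iyx}-1}{iy}\,d\pi(y)$. Since $\|e^{iyG}-e^{iyG'}\|\le|y|\zeta$, the operator $\Phi'=\psi(G')$ satisfies $\|\Phi-\Phi'\|\le2J\zeta$. Also $0\le\psi(x)\le x$ for $x\ge0$, so~\eqref{eq:comm} gives $\|\Phi\Gamma_\partial\|\le\zeta$ and $\|\Phi'\Gamma_\partial\|\le3J\zeta$.

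The operator $\Phi'$ commutes with $\Gamma$. Let $\Phi_0=\Phi'\Gamma=\psi(\Gamma G\Gamma)$ and let $\mathcal K$ be its range. Define $K'_{j,e}$ as in the algorithm, with $B_j$ replaced by $B'_j=\Phi_0\overline{O_j}\Phi_0$. We have
\[
\Phi'\overline{O_j}\Phi'\Gamma=B'_j+\Phi'\Gamma_\partial(I-\Gamma)\overline{O_j}\Phi_0,
\]
and so $\|(B_j-B'_j)\Gamma\|\le7J\zeta$. Because $B'_j$ commutes with $\Gamma$, and $B_j,B_j'$ are contractions, telescoping gives $\|(B_j^i-B_j'^{\,i})\Gamma\|\le7iJ\zeta$. The power series of $\sqrt{1+x}$ then yields
\[
\|(K_{j,e}-K'_{j,e})\Gamma\|\le7J\zeta/\sqrt{2p^2}.
\]

Since $\sum_{j,e}K_{j,e}^2=I$, the map $\phi\mapsto(K_{j,e}\phi)_{j,e}$ is an isometry, and so is its primed version. The two differ by at most $7J\zeta$ on the range of $\Gamma$, which the primed operators preserve. Their $\ell$-fold iterates therefore differ by at most $7\ell J\zeta\le1/50$ on that range. The probability of a record is the squared norm of the corresponding component. Consequently, for any initial state supported on the range of $\Gamma$, the laws of the true and idealized records are within $1/50$ in total variation.

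\textbf{4. The idealized record is often good.} Start the idealized process at $\tau^{(0)}=\Pi_{\mathcal K}/\dim\mathcal K$, and let $\tau^{(t)}$ be its state after $t$ steps. Each $K'_{j,e}$ commutes with $\Pi_{\mathcal K}$, so $\E\tau^{(t)}=\tau^{(0)}$ for all $t$. Put
\[
\bar\tau=\frac1\ell\sum_{t=1}^\ell\Phi_0\tau^{(t-1)}\Phi_0,\qquad q=\tr\bar\tau\in[0,1].
\]
Then $\E q=\tr(\Phi_0^2)/\dim\mathcal K\ge\nu(t_1)/\nu(t_0)\ge1/2$. Hence $q\ge1/4$ with probability at least $1/3$.

Given the past, the mean of $2p^2e_tO_{j_t}$ is
\[
\sum_j\tr(B'_j\tau^{(t-1)})\,O_j=(\Phi_0\tau^{(t-1)}\Phi_0)_1 .
\]
Orthogonality of martingale increments gives $\E\|\widehat R-\bar\tau_1\|_F^2\le4p^4/\ell$. So $\|\widehat R-\bar\tau_1\|_F\le\beta$ except with probability $1/25$.

The state $\tau=\bar\tau/q$ is supported on $\mathcal K$, and hence on $\{N\le2k\}$. The space $\mathcal K$ lies in the spectral subspace $\{G'\ge1\}$. The Davis--Kahan theorem therefore gives $\|\ind{G\le1/2}\Pi_{\mathcal K}\|\le2\zeta$. It follows that $\tr(H\tau)\ge2^{-1/m}E(1-4\zeta^2)\ge0.9$.

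Thus the true process, started at $\tau^{(0)}$, has a good record with probability at least $\frac13-\frac1{25}-\frac1{50}\ge\frac14$. Finally, the probability of each record is a positive linear function of the initial state, and $I/D\succeq\tau^{(0)}/D$.
\end{proof}

\paragraph{Rounding.} By Lemma~\ref{lem:walk}, some trial has a good record with probability at least $1-1/e$. Fix such a trial, with its $q$ and $\tau$. The quadratic form of $\tau_1$ is at least $\beta$ on unit vectors of $V$, so $\dim V\le1/\beta$. It is at most $12\beta$ on unit vectors of $V^\perp$. Therefore
\[
\|\tau_1^{1/2}\Pi_V^\perp\|_F\le\|\Pi_W\tau_1^{1/2}\Pi_V^\perp\|_F+\|\Pi_W^\perp\tau_1^{1/2}\|_F\le\sqrt{12\beta w}+\sqrt{2\theta}=\sqrt{8\theta}.
\]
So $\tau_2$ has mass at most $16\theta$ outside $V\otimes V$, and
\[
\|S\,\Pi_{V\otimes V}\tau_2^{1/2}\|_F\ge\sqrt{0.9}-\sqrt{16\theta\Lambda}\ge0.87 .
\]
The matrix $\Pi_{V\otimes V}M\Pi_{V\otimes V}$ has Frobenius norm at most $\Lambda/\beta$, and $\Lambda\delta_T/\beta\le1/300$ by~\eqref{eq:par}. Lemma~\ref{lem:def} then gives unit vectors $a,b\in V$ with $\|S(a\otimes b)\|^2\ge3/4$. By~\eqref{eq:S}, the pair found in the net has $\|S(a\otimes b)\|\ge2/3$.

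For this pair let $y=S(a\otimes b)/\|S(a\otimes b)\|$. The symmetric matrix $Sy$ is a positive multiple of $M(a\otimes b)$ and has operator norm at least $2/3$. As $S$ is real, either its real or its imaginary part has the form $Sy'$ with $y'$ real, $\|y'\|\le1$, and operator norm at least $1/3$. An extreme eigenvector $v$ of this part is listed, and
\[
\|S(v\otimes v)\|\ge|\ip{Sy'}{v\otimes v}|\ge1/3 .
\]
This proves Theorem~\ref{thm:opt}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We work in the coordinates of Section~\ref{sec:mean}. It suffices to show that the error is $O(\ebar^{3/4})$. We have $n/t\ge\ebar^{-3/2}$ and $n/t\gtrsim Kp^{12}$. Combining these gives $n/t\gtrsim K^{1/3}p^4/\ebar$. For $K$ large, we therefore have $n\ge CL_i^4t$ for all $i<r^2$, with $C$ as large as we wish.

\textbf{1. Sampling error.} Apply the matrix Chernoff bound~\cite{Tro} to independent copies of
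\[
(M+I)^{-1/2}\big((X^\circ\otimes X^\circ)(X^\circ\otimes X^\circ)^T+I\big)(M+I)^{-1/2}.
\]
These are positive semidefinite, with mean $I$ and norm at most $L^4+1$. Their average lies between $I/2$ and $2I$, except with probability $2p^2e^{-\Omega(n/L^4)}$. So~\eqref{eq:sand} holds at the radius $L$ of Lemma~\ref{lem:radius} with probability $1-\delta/4$.

\textbf{2. The rounds.} Consider a round at this radius in which $F=F_V\ge F_0$. We enlarge $F_0$ as needed. Since $\|Z^\circ\|\le2L$, we have $F\le16L^4$, so one of the caps $\lambda$ satisfies the hypothesis of Lemma~\ref{lem:cap}. By Theorem~\ref{thm:opt}, except with probability $2^{-n}$, the selected $v$ has $\ip{v\otimes v}{\widehat M_V(v\otimes v)}\ge F/3600$. Let $v'$ be the unit vector along $\Pi_V^\perp v$. By~\eqref{eq:sand} and Lemma~\ref{lem:radius},
\[
\|\ip{v'}{Z^\circ}\|_{L^4}\ge F^{1/4}/10-c_0\ge F^{1/4}/20 .
\]

Consider the potential $\E\|\Pi_V^\perp Z^\circ\|^4$. Adding $v$ to $V$ lowers it by at least $\E\ip{v'}{Z^\circ}^4\ge F/20^4$. By~\eqref{eq:kappa} below, the potential is at most $\kappa F$. So it shrinks by a factor $1-1/(20^4\kappa)$ in every such round. It starts at no more than $16L^4$ and is always at least $F_V$. Moreover, $F_V$ cannot increase as $V$ grows. Hence the final subspace has $F_V\le F_0$ with probability $1-\delta/4$. Since $L_0\le L$, Lemma~\ref{lem:radius} now gives
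\begin{equation}\label{eq:light}
\E\big[\ip uX^4\,\ind{\|X\|\le L_0}\big]\lesssim1\quad\text{for all unit }u\perp V .
\end{equation}

\textbf{3. Error on $V^\perp$.} Fix a unit vector $u\perp V$ and let $f(x)=\ip ux\ind{\|x\|\le L_0}$. By~\eqref{eq:light}, $\epsilon\E_Qf^4\lesssim1$, so $\epsilon|\E_Qf|\lesssim\epsilon^{3/4}$. Also $P(\|x\|>L_0)\le16p^2/L_0^4\le\ebar$. H\"older's inequality then gives $|\E_Pf-\ip u\mu|\le2\ebar^{3/4}$. Thus $|\E f(X)-\ip u\mu|\lesssim\ebar^{3/4}$.

The third part of the sample is independent of $V$, and $f(X)$ has variance $O(1)$. Apply Bernstein's inequality over a $\frac12$-net of the unit sphere of $V^\perp$. With probability $1-\delta/8$,
\[
\|\Pi_V^\perp(\bar x-\mu)\|\lesssim\ebar^{3/4}+\sqrt{t/n}+L_0t/n\lesssim\ebar^{3/4}.
\]

\textbf{4. Error on $V$.} Let $b=\ebar^{-1/4}$. For unit $u$, the clipped variable has mean within $2\epsilon b+16/b^3\le18\ebar^{3/4}$ of $\ip u\mu$. Its variance is at most $4+\epsilon b^2\le5$. Since $\log|\mathcal N|\lesssim p$, Bernstein's inequality gives $\max_{u\in\mathcal N}|\widehat\mu(u)-\ip u\mu|\lesssim\ebar^{3/4}$ with probability $1-\delta/8$. By the definition of $\theta_V$ and the net property, $\|\theta_V-\Pi_V\mu\|$ is at most four times this maximum. Together with Step 3, this proves the error bound.

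\textbf{5. Running time.} Since $L_i^4\le n$, the total number of rounds is $O(r^2\kappa\log n)$. This also bounds $\dim V$. So $\mathcal N$ and the linear program for $\theta_V$ have size $n^{O(r^2\kappa)}$. There are polynomially many calls to Algorithm~\ref{alg:dir}, each with parameters $\Lambda$ and $s$ depending only on $r$ and $\rho$. \qed

\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:radius}}

Write $x=x_\parallel+x_\perp$ for the decomposition along $U_0$ and $U_0^\perp$. By Minkowski's inequality, $\E\|Y\|^4\le32p^2$ and $\E\|Y_\parallel\|^4\le32r^2$. Let $\mathcal B_i=\{\|X\|\le L_i<\|Y\|\}$. At radius $L_i$, the vector $X^\circ-Z^\circ$ equals $X$ on $\mathcal B_i$, and it equals $Y$ or $0$ elsewhere. It is therefore enough to bound $\ip uX$ on $\mathcal B_i$.

On this event, $\|Y_\perp\|\le\|X_\perp\|+\rho\le2L_i$. Hence
\[
\|X_\parallel\|^2\le\|Y\|^2-\|X_\perp\|^2\le\|Y_\parallel\|^2+3\rho L_i .
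\]
Also $\|X_\parallel\|\le L_i$. With $m_i=\min(L_i,\|Y_\parallel\|)$, we get
\[
|\ip uX|\le m_i+\sqrt{3\rho L_i}+\rho+|\ip{u_\perp}Y|\quad\text{on }\mathcal B_i .
\]
We have $\Pr(\mathcal B_i)\le32p^2/L_i^4\le(\rho L_i)^{-2}$. So the last three terms, restricted to $\mathcal B_i$, have $L^4$ norm $O(1)$.

For the first term, we claim that $\sum_im_i^4\,\mathbb I_{\mathcal B_i}\le20\|Y_\parallel\|^4$. The indices with $L_i\le2\|Y_\parallel\|$ contribute at most $18\|Y_\parallel\|^4$, by summing a geometric series. For any other index, $\mathcal B_i$ forces $L_i/2<\|Y_\perp\|\le2L_i$, which holds for at most two values of $i$. This proves the claim. Taking expectations, one of the $r^2$ indices has $\E[m_i^4\,\mathbb I_{\mathcal B_i}]\le640$. \qed

\subsection{Proof of Lemma~\ref{lem:cap}}

Write $\Pi=\Pi_V^\perp$, $F=F_V$ and $\widetilde M=\widehat M_V\wedge\lambda$. The range of $\widetilde M$ consists of symmetric tensors. The inequalities~\eqref{eq:sand} also hold for $M_V$ and $\widehat M_V$.

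The vector $\Pi Z^\circ$ lies within $\rho$ of the subspace $\Pi U_0$, which has dimension at most $r$. By Minkowski's inequality, the norm of its projection onto that subspace has fourth moment at most $r^2F$. Hence, for $F\ge1$,
\begin{equation}\label{eq:kappa}
\E\|\Pi Z^\circ\|^4\le2r^2F+2\rho^4\le\kappa F .
\end{equation}

\textbf{1. Lower bound on the value.} Let $v\perp V$ be a unit vector attaining $F$. Put $h=\ip v{Z^\circ}^2$, so that $\|h\|_{L^2}=\sqrt F$, and let
\[
B=\Pi\,\E[h(XX^T-YY^T)]\,\Pi=\Pi\,\E\big[h\big(Z^\circ Z^{\circ T}+Z^\circ Y^T+YZ^{\circ T}\big)\big]\,\Pi .
\]
We need three facts about $B$.

First, $\|X\|$ and $\|Y\|$ are both at most $L$ whenever $h\ne0$. Apply Cauchy--Schwarz to the two terms of the first expression, using~\eqref{eq:rep} for the term in $Y$. For every real matrix $A$, this gives
\[
|\ip AB|\le3\sqrt F\,\ip A{M_VA}^{1/2}.
\]

Second, the second expression and H\"older's inequality give $v^TBv\ge F-2c_0F^{3/4}\ge F/2$.

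Third, suppose $\|A\|_F\le1$. By the singular value decomposition and Minkowski's inequality, $\|A\Pi Y\|$ has $L^4$ norm at most $c_0$. The second expression, H\"older's inequality and~\eqref{eq:kappa} then give
\[
\|B\|_F\le\sqrt F\sqrt{\kappa F}+2c_0\sqrt F(\kappa F)^{1/4}\le2\sqrt\kappa\,F .
\]

Now split $v\otimes v=A_-+A_+$, according to the eigenvalues of $\widehat M_V$ that are at most $\lambda$ and those that are larger. Let
\[
f=\ip{v\otimes v}{\widetilde M(v\otimes v)}=\ip{A_-}{\widehat M_VA_-}+\lambda\|A_+\|_F^2 .
\]
Use the first fact for $A_-$ and the third for $A_+$. Since $\lambda\ge\kappa F$,
\[
F/2\le3\sqrt{F(2f+1)}+2\sqrt\kappa\,F\sqrt{f/\lambda}\le5\sqrt{F(2f+1)} .
\]
So $\val(\widetilde M)\ge f\ge F/400$. It follows that $\|\widetilde M\|\le2\kappa F\le800\kappa\val(\widetilde M)$.

\textbf{2. Localization.} Let $\alpha=10^{-16}$. Take a maximal orthonormal family of real vectors $u_i\perp V$ with $\E\ip{u_i}{Z^\circ}^4>\alpha F$, and let $U$ be its complex span. Since $\sum_i\ip{u_i}{Z^\circ}^4\le\|\Pi Z^\circ\|^4$, inequality~\eqref{eq:kappa} gives $\dim U\le\kappa/\alpha$.

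Take $F_0\ge c_0^4/\alpha$. By Lemma~\ref{lem:radius} and maximality, for real unit vectors $a$ and $u\perp U$,
\[
\|\ip a{\Pi X^\circ}\|_{L^4}\le2F^{1/4},\qquad\|\ip u{\Pi X^\circ}\|_{L^4}\le2(\alpha F)^{1/4}.
\]
The same bounds hold for complex unit vectors, by applying Minkowski's inequality to the squares of the real and imaginary parts. Finally, $\widetilde M\preceq2M_V+I$, so Cauchy--Schwarz gives
\[
\ip{a\otimes u}{\widetilde M(a\otimes u)}\le32\sqrt\alpha\,F+1\le33\sqrt\alpha\,F\le\val(\widetilde M)/900 .
\]
This is~\eqref{eq:loc}. \qed

\subsection{Proof of Corollary~\ref{cor:rank}}

Let $M$ be the projector onto $\mathcal W$, so that $\|M\|=\val(M)=1$. Let $\mathcal W'$ be the orthogonal complement of $v_*v_*^T$ in $\mathcal W$. A matrix of Frobenius norm one in the complexification of $\mathcal W'$ has operator norm at most $\sqrt2/50$. For unit $a$ and unit $u\perp v_*$, the tensor $a\otimes u$ is orthogonal to $v_*\otimes v_*$. Hence $\ip{a\otimes u}{M(a\otimes u)}\le2/2500\le1/900$, and $M$ is $(1,1)$-localized.

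Theorem~\ref{thm:opt} returns a real unit vector $v$ with $\frac19\le\ip v{v_*}^4+\frac1{2500}$. This implies $|\ip v{v_*}|\ge1/2$. \qed

\end{document}
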